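# ε-Dominating sets for semiobnoxious location in arbitrary dimension: a dichotomy for symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of a facility that should be close to its clients and far from the residents it disturbs, when the dimension is part of the input. The feasible set is a product of finite unions of intervals, and distances come from symmetric norms of finite cotype. For fixed ε and a fixed cotype constant, a deterministic polynomial-time algorithm builds a finite feasible set containing a substitute for every feasible point. The substitute has the same distances to all given sites, up to a relative error ε and an additive error that affects the running time only logarithmically. One set serves all symmetric norms with that constant and all cost functions, and it provides ε-dominating sets for the biobjective problem. Conversely, for every symmetric norm without finite cotype, such sets need superpolynomial size. For $\ell_p$ distances, the optimal degree of the polynomial is $\varepsilon^{-\max\{2,p\}}$, up to a factor $O(\log(1/\varepsilon))$.

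**Key words:** Biobjective programming; Semi-obnoxious facility location; Approximation scheme; Symmetric norm; Cotype

## 1. Introduction

A semiobnoxious facility is useful to its clients and a nuisance to its neighbours. A location $x$ in a feasible set $S\subset\mathbb R^d$ is therefore judged in two ways:

**Criterion 1:** The cost $T_1(x)$ of serving the clients should be small.

**Criterion 2:** The distance $T_2(x)$ to the closest affected element should be large.

This gives the problem
$$\min_{x\in S}\,(T_1(x),-T_2(x)).\tag{1.1}$$
A finite set $S^*\subset S$ is *$(\varepsilon_1,\varepsilon_2)$-dominating* if every $x\in S$ has some $x^*\in S^*$ with $T_1(x^*)\le T_1(x)+\varepsilon_1$ and $T_2(x^*)\ge T_2(x)-\varepsilon_2$.

Blanquero and Carrizosa (2002) build such sets in the plane by splitting $S$ into Voronoi cells and solving univariate d.c. problems. Exact planar methods exist for particular costs (Ohsawa and Tamura, 2003). These methods do not scale to points with many coordinates, such as designs or feature vectors, because Voronoi diagrams can have size exponential in $d$. In fact, Criterion 2 alone is NP-hard over a cube (Haines et al., 2013) and over a ball (Wang and Xia, 2016), and the approximation ratios in those papers are below $1/2$ for the squared Euclidean distance. See Li et al. (2026) for recent hardness results and exact algorithms.

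We ask for which distances a polynomial list of candidates can replace $S$ in every dimension, before the weights and cost functions are known. For symmetric norms and product feasible sets the answer is complete: this is possible exactly when the norm has finite cotype, and the list can then be computed in polynomial time. The result concerns complexity, and the exponents are too large for practical use.

The closest earlier notion is the $(1+\varepsilon)$-collection of Shenmaier (2021, 2022), constructed in fixed dimension and in high-dimensional Euclidean space. Its substitutes are *not much farther* from any site, which is enough for Criterion 1 but gives no control of Criterion 2. In the Euclidean case, small two-sided nets of distance vectors are known to exist through terminal embeddings (Narayanan and Nelson, 2019). In the Hamming cube, Li et al. (2002) and Deng et al. (2003) combine enumeration with LP rounding to meet prescribed distance thresholds. We use that combination too. The main additional idea is that the large coordinates of a location can either be enumerated or be moved to positions that no site notices. Other borrowed tools are credited where they appear.

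## 2. The Model

The data and assumptions are as follows.

- $S=S_1\times\dots\times S_d$, where each $S_k$ is a nonempty finite union of compact intervals, possibly reduced to points. Its diameter in the maximum norm is $\Delta$.
- $P\subset\mathbb R^d$ is a set of $N$ *sites*: clients, residents, or vertices of affected regions.
- A *symmetric norm* is a norm on the space $c_{00}$ of finitely supported real sequences that is invariant under permutations and sign changes, with $\|e_1\|=1$. We regard $\mathbb R^d$ as a subspace of $c_{00}$. Such a norm is monotonic (Bauer et al., 1961): $\|u\|\le\|v\|$ whenever $|u|$ is coordinatewise at most a permutation of $|v|$. Also $\|u\|_\infty\le\|u\|\le\|u\|_1$.
- For an integer $L\ge2$, $\mathcal N_L$ is the class of symmetric norms such that
$$\|u_1+\dots+u_L\|\ge2\min_j\|u_j\|\tag{2.1}$$
whenever $u_1,\dots,u_L$ are *disjoint*, that is, have pairwise disjoint supports.

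A symmetric norm belongs to some $\mathcal N_L$ exactly when it has finite cotype (Lindenstrauss and Tzafriri, 1979, Section 1.f). Only (2.1) is used below. Examples are the $\ell_p$ norms with $p<\infty$ (take $L\ge2^p$), Orlicz norms with a doubling Orlicz function, and maxima and averages of finitely many of these. The maximum norm is not an example.

DEFINITION 2.1. A finite set $S^*\subset S$ is *$(\varepsilon,\delta)$-faithful* for a norm if every $x\in S$ has some $x^*\in S^*$ with
$$\big|\,\|x^*-a\|-\|x-a\|\,\big|\le\varepsilon\|x-a\|+\delta\qquad\text{for all }a\in P.$$

We shall preserve more than the lengths of the vectors $x-a$. Given a symmetric norm, put $\varrho(u,v)=\inf_\pi\|u-\pi v\|$, where $\pi$ runs over the permutations of the coordinates of $c_{00}$. This is a pseudometric. Every permutation-invariant gauge $\gamma\le\|\cdot\|$ on $c_{00}$, even or not, satisfies
$$|\gamma(u)-\gamma(v)|\le\varrho(u,v).\tag{2.2}$$

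Inputs are rational, and running times omit a factor polynomial in their bit length. Roots, powers and exponentials are needed only to polynomially many bits, and we ignore the negligible effect of this rounding on the constants.

THEOREM 2.2. *Given $S$, $P$, $L$, $\varepsilon\in(0,1/2]$ and $\delta>0$, a deterministic algorithm computes a set $S^*\subset S$ in time*
$$(2Nd)^{\varepsilon^{-C\log L}}\log(2+\Delta/\delta),$$
*where $C$ is an absolute constant, with the following property. For any two norms in $\mathcal N_L$ and any $x\in S$, there is $x^*\in S^*$ such that, in both norms,*
$$\varrho(x^*-a,\,x-a)\le\varepsilon\|x-a\|+\delta\qquad\text{for all }a\in P.$$
*In particular, $S^*$ is $(\varepsilon,\delta)$-faithful for every norm in $\mathcal N_L$.*

The norms are not part of the input. Two are allowed so that service and nuisance can be measured differently.

THEOREM 2.3. *Fix a symmetric norm and consider the instances with $S=[-1,1]^d$. The following are equivalent.*

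1. *The norm belongs to some $\mathcal N_L$.*
2. *For all fixed $\varepsilon,\delta>0$, $(\varepsilon,\delta)$-faithful sets can be computed in polynomial time, with size polynomial in $N$ and $d$.*
3. *There are $(\frac1{10},\frac1{10})$-faithful sets of size polynomial in $N$ and $d$.*

THEOREM 2.4. *(a) Let $p',p''\in[1,\infty)$, $q=\max\{2,p',p''\}$ and $\varepsilon\in(0,1/2]$. A set that is $(\varepsilon,\delta)$-faithful for $\ell_{p'}$ and $\ell_{p''}$, with the same $x^*$ for both, can be computed in time*
$$(2Nd)^{C_q\varepsilon^{-q}\log(1/\varepsilon)}\log(2+\Delta/\delta).$$

*(b) Let $p\in[1,\infty)$ and $q=\max\{2,p\}$. There is $c_p>0$ such that, for $0<\varepsilon<c_p$ and $\delta>0$, there are instances with $S=[-1,1]^d$ and arbitrarily large $d$ in which every $(\varepsilon,\delta)$-faithful set for $\ell_p$ has at least $(2Nd)^{c_p\varepsilon^{-q}}$ points.*

For Problem (1.1), take clients $a_1,\dots,a_n\in P$ and
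$$T_1(x)=F(\gamma_1(x-a_1),\dots,\gamma_n(x-a_n)).$$

COROLLARY 2.5. *Fix $L\ge4$ and $\varepsilon\in(0,1/2]$.*

*(a) Let the $\gamma_i$ be permutation-invariant gauges on $c_{00}$, bounded above by a norm $\|\cdot\|\in\mathcal N_L$. Let $\Delta_1,\Delta_2$ be the diameters of $S\cup P$ in that norm and in $\ell_2$, and let $F$ be $\kappa$-Lipschitz on $[0,\Delta_1]^n$ for the maximum norm. Let $T_2$ be the Euclidean distance to a union of regions, each the convex hull of some sites enlarged by a Euclidean ball. Then an $(\varepsilon\kappa\Delta_1,\varepsilon\Delta_2)$-dominating set can be computed in polynomial time.*

*(b) Let all $\gamma_i$ equal one norm in $\mathcal N_L$, and let $F$ be a monotonic norm. Let $T_2(x)=\min_jw_j\|x-r_j\|$, with $r_j\in P$, $w_j>0$ and any $\|\cdot\|\in\mathcal N_L$. In time polynomial in the input size and $\log(1/\delta)$ one can compute a set $S^*\subset S$ such that every $x\in S$ has some $x^*\in S^*$ with*
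$$T_1(x^*)\le(1+\varepsilon)T_1(x)+\delta F(1,\dots,1),\qquad T_2(x^*)\ge(1-\varepsilon)T_2(x)-\delta\max_jw_j.$$

*Proof.* Part (b) is immediate from Theorem 2.2. For (a), apply that theorem with accuracy $\varepsilon^2/4$ and $\delta=\varepsilon^2\Delta/4$. The bound for $T_1$ follows from (2.2). The function $y\mapsto\|x^*-y\|_2^2-\|x-y\|_2^2$ is affine. Its absolute value is at most $\varepsilon^2\Delta_2^2$ on $P$, and hence on the convex hull of $P$. So the distances from $x$ and $x^*$ to any point of that hull differ by at most $\varepsilon\Delta_2$, which gives the bound for $T_2$. □

## 3. The algorithm

The algorithm reduces the problem to polynomially many discrete ones, in which values of prescribed sizes are assigned to coordinates. We treat the discrete problem first.

There is a finite set of *levels* $\ell$, each with an integer count $n_\ell\ge1$ and a *mass* $\mu_\ell>0$, where $\sum_\ell n_\ell\le d$ and $\sum_\ell n_\ell\mu_\ell\le1$. A set $E$ of pairs $(k,\ell)$, with $1\le k\le d$, is given. Its elements are called *items*, and the item $(k,\ell)$ has mass $\mu_\ell$. A *selection* is a set of items with at most one item for each coordinate $k$. It has *shape* $(n_\ell)$ if it contains exactly $n_\ell$ items of each level. For a function $f$ on $E$ we write $f(X)=\sum_{e\in X}f(e)$ when $X\subset E$, and $f(y)=\sum_ey(e)f(e)$ when $y\in\mathbb R^E$.

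PROPOSITION 3.1. *Let $B\ge3$ and $0<\theta\le1/2$, and assume the following.*

*(A1) For every $t>0$, at most $B$ levels have $n_\ell\in[t,2t]$.*

*(A2) $\mathcal T$ is a finite family of functions $h:E\to\mathbb R$, called tests. The support of each has mass at most $B$ and at most $B$ items per coordinate. Moreover,*
$$|h(k,\ell)|\le\mu_\ell/\theta,\qquad\sum_k\max_\ell h(k,\ell)^2/\mu_\ell\le1.$$

*(A3) Vectors $g(k,\ell)=g_\ell\in\mathbb R^{d+1}$ are given, with $\|\sum_{\ell\in I}n_\ell g_\ell\|_2\le1$ for every set $I$ of levels.*

*Put $M=d+|\mathcal T|$ and $V=\sum_{\ell:\,\mu_\ell\le\theta^2}n_\ell\|g_\ell\|_2^2$. In time $M^{O(\theta^{-2}\log(B/\theta))}$ one can list selections such that every selection $X$ of shape $(n_\ell)$ has a listed $X'$ with*
$$|h(X')-h(X)|\le8\theta\quad(h\in\mathcal T),\qquad\|g(X')-g(X)\|_2\le\theta+\sqrt{2V}.$$

*Proof.* By (A2) and the Cauchy–Schwarz inequality, every selection $Y$ satisfies
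$$|h(Y)|\le\mu(Y\cap\operatorname{supp}h)^{1/2}.\tag{3.1}$$

*Targets.* We first list vectors $(c_h)_{h\in\mathcal T}$, one of which satisfies $|h(X)-c_h|\le\theta$ for all $h$. This is a perceptron argument in the manner of Grove et al. (2001) and Zhang (2002).

Let $r=\lceil\ln B\rceil\ge2$ and $\Psi(\phi)=\frac12\sum_k\|\phi(k,\cdot)\|_r^2$ for $\phi\in\mathbb R^E$. The smoothness inequality for $\ell_r$ (Ball et al., 1994), summed over $k$, gives
$$\Psi(\phi+\chi)\le\Psi(\phi)+\langle\nabla\Psi(\phi),\chi\rangle+(r-1)\Psi(\chi).$$
Put $\tilde h=h/\sqrt\mu$ and $\xi=\sqrt\mu\,1_X$. Then $\langle\xi,\tilde h\rangle=h(X)$ and $\Psi(\tilde h)\le B^{2/r}/2\le4$. Also $\langle\xi,\phi\rangle\le\sqrt{2\Psi(\phi)}$, so $\langle\xi,\phi\rangle-\Psi(\phi)\le1/2$ for every $\phi$.

Start at $\phi=0$ and let $c_h=\langle\nabla\Psi(\phi),\tilde h\rangle$. While some test has $|h(X)-c_h|>\theta$, add $\pm\theta\tilde h/(8r)$ to $\phi$, with the sign of $h(X)-c_h$. Each step raises $\langle\xi,\phi\rangle-\Psi(\phi)$ by at least $\theta^2/(16r)$, so there are at most $8r/\theta^2$ steps. Trying all sequences of at most that many signed tests gives the required list without knowledge of $X$.

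*Cores.* Put $\Lambda=\theta^{-2}\ln(4M)$ and $\Gamma=2B/\theta^2$. A level is *light* if $\mu_\ell\le1/\Lambda$, and *heavy* otherwise. The counts of the heavy levels sum to at most $\Lambda$. A heavy level is *abundant* if $E$ contains at least
$$D_\ell=\Gamma\,(n_\ell e^{\Lambda\mu_\ell}+\Lambda)$$
items of that level, and *scarce* otherwise. An abundant level has $e^{\Lambda\mu_\ell}\le d$. Thus both light and abundant levels have $\mu_\ell\le\theta^2$.

A *core* is a selection made of $n_\ell$ items of each scarce level and at most $\Lambda$ items of abundant levels, the latter lying in the supports of at most $\theta^{-2}$ tests. We count the cores.

The scarce items can be chosen in at most $\prod(eD_\ell/n_\ell)^{n_\ell}$ ways. Since $D_\ell/n_\ell\le2\Gamma e^{\Lambda\mu_\ell}\Lambda/n_\ell$, the logarithm of this product is at most
$$\Lambda\ln(2e\Gamma)+\Lambda+\sum_{\ell\text{ heavy}}n_\ell\ln(\Lambda/n_\ell).$$
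By (A1), $\sum_{\ell\text{ heavy}}\sqrt{n_\ell}\le4B\sqrt\Lambda$. Together with $\ln t\le2\ln B+2\sqrt t/B$, this bounds the last sum by $2\Lambda\ln B+8\Lambda$.

The tests can be chosen in at most $M^{\theta^{-2}}$ ways. Their supports contain at most $B\Lambda/\theta^2$ heavy items, which have at most $(eB/\theta^2)^\Lambda$ subsets of size at most $\Lambda$. Hence all cores can be enumerated within the stated time.

*A linear program.* Put $\lambda=\theta\Lambda$ and $\psi(t)=e^t-1-t$. For each target $c$ and core $H$, look for $y\in[0,1]^E$ such that:

- $y=1$ on $H$, and $\sum_\ell y(k,\ell)\le1$ for every $k$;
- $\sum_ky(k,\ell)$ equals $n_\ell$ for heavy levels and $(1-\theta)n_\ell$ for light ones;
- $|h(y)-c_h|\le4\theta$ for every test;
- $\sum_{e\notin H}y(e)\,\psi(\lambda|h(e)|)\le2\theta^2\Lambda$ for every test.

We claim that this system is feasible for the target found above and some core. Put the scarce items of $X$ in $H$, and its abundant items in a set $Z$. While some test has $\mu(Z\cap\operatorname{supp}h)>\theta^2$, move $Z\cap\operatorname{supp}h$ from $Z$ to $H$. This happens at most $\theta^{-2}$ times, so $H$ is a core, and $|H|\le\Lambda$. At the end, (3.1) gives $|h(Z)|\le\theta$ for every test.

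Give weight $1$ to the items of $H$ and weight $1-\theta$ to the light items of $X$. Replace each item of $Z$ by one unit of weight, spread uniformly over the items of its level whose coordinates are not used by $H$. There are at least $D_\ell-\Lambda\ge D_\ell/2$ of these. The total spread weight $y^\circ$ therefore satisfies
$$y^\circ(k,\ell)\le\frac{2n_\ell}{D_\ell}\le\frac{\theta^2}{B}\min\Big\{e^{-\Lambda\mu_\ell},\frac{n_\ell}{\Lambda}\Big\}.\tag{3.2}$$
Each coordinate receives spread weight at most $\theta^2/B\le\theta$, so the first two conditions hold.

By (3.2) and (A2), $|h(y^\circ)|\le\theta$. Removing $Z$ and scaling the light items each change $h$ by at most $\theta$, by (3.1). Thus $|h(y)-h(X)|\le3\theta$, which gives the third condition.

For the fourth, note that $\lambda|h(k,\ell)|\le\Lambda\mu_\ell$. As $\psi(t)\le t^2$ on $[0,1]$, the light items contribute at most $\lambda^2/\Lambda=\theta^2\Lambda$, by (A2). The support of $h$ has at most $B\Lambda$ heavy items, and by (3.2) each of them outside $H$ contributes at most $\theta^2/B$. This proves the claim.

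*Rounding.* Let $y$ be any solution. Independently for each $k$, choose $(k,\ell)$ with probability $y(k,\ell)$, and no item with the remaining probability. Call the resulting selection $X'$. Applying $1+t\le e^t$ to each coordinate not used by $H$ gives
$$\mathbb E\exp\big(\pm\lambda(h(X')-h(y))\big)\le\exp\Big(\sum_{e\notin H}y(e)\psi(\lambda|h(e)|)\Big)\le e^{2\theta^2\Lambda}.$$
Outside $H$, only light and abundant items have positive weight. Hence $\mathbb E\|g(X')-g(y)\|_2^2\le V$. The quantity
$$\sum_{h,\pm}\exp\big(\pm\lambda(h(X')-h(y))-3\theta^2\Lambda\big)+\frac{\|g(X')-g(y)\|_2^2}{2V},$$
with the last term omitted if $V=0$, therefore has expectation at most $1$.

Its conditional expectations are explicit products and second moments. Fixing the coordinates one at a time (Raghavan, 1988), we find an outcome where it is at most $1$. Then $|h(X')-h(y)|\le3\theta$ and $\|g(X')-g(y)\|_2\le\sqrt{2V}$. We list one such $X'$ for each feasible system. For the target associated with $X$ we have $|h(y)-h(X)|\le5\theta$, and (A3) gives $\|g(y)-g(X)\|_2\le\theta$. The result follows. □

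We now describe the reduction. Each step makes a choice from an explicit list, and the algorithm tries every choice. For the analysis, fix $x\in S$ and two norms $\|\cdot\|',\|\cdot\|''\in\mathcal N_L$. The symbol $\|\cdot\|$ stands for either one.

**Step 0.** Fix the parameters.

Let $0<\eta\le1/20$; for Theorem 2.2 we take $\eta=\varepsilon/500$. Put $K=L^{\lceil3\log_2(1/\eta)\rceil}$, so that $K\ge\eta^{-3}$. Iterating (2.1), any $K$ disjoint vectors satisfy
$$\min_j\|u_j\|\le\eta^3\|u_1+\dots+u_K\|.\tag{3.3}$$

**Step 1.** Choose an origin.

LEMMA 3.2. *One can list at most $2dN^2$ points of $S$, independently of $x$ and the norms, so that one of them, $z$, satisfies $\|x-z\|\le22\min_{a\in P}\|x-a\|$ in both norms.*

*Proof.* Let $a',a''$ be sites nearest to $x$ in the two norms, and put $v=a'-a''$. Rank the coordinates by decreasing $|v_k|$, and let the block $I_j$ contain those with rank in $[2^j,2^{j+1})$. Say that $k$ is of the first kind if $|v_k|\le2|x_k-a'_k|$. Otherwise $|v_k|\le2|x_k-a''_k|$.

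Let $A$ be the union of the blocks $I_{j+1}$ for which at least half of $I_j$ is of the first kind, together with $I_0$ if its element is of the first kind. Each such $I_{j+1}$ splits into four parts, none with more elements than $I_j$ has of the first kind. The entries of $|v|$ on $I_{j+1}$ do not exceed those on $I_j$. Collecting one part from each block, and treating $I_0$ separately, writes $v1_A$ as a sum of five vectors of norm at most $2\|x-a'\|'$. Hence $\|v1_A\|'\le10\|x-a'\|'$. In the same way, $\|v1_{A^c}\|''\le10\|x-a''\|''$.

The point $w=a'-v1_A=a''+v1_{A^c}$ thus satisfies the required bound with $11$ in place of $22$. Let $z_k$ be a point of $S_k$ nearest to $w_k$. Then $|x_k-z_k|\le2|x_k-w_k|$. Finally, there are $N^2$ pairs of sites and, for each, at most $2d$ unions of blocks. □

Write $u=x-z$ and, for a site $a$, $b=a-z$. Then
$$\|u\|\le22\|x-a\|,\qquad\|b\|\le23\|x-a\|.\tag{3.4}$$
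All origins are put in $S^*$. If $\|u\|_\infty\le\delta/d$, then $x^*=z$ already works, so assume otherwise.

**Step 2.** Choose a scale and a shape.

Choose a power of two $s$ with $s/2<\|u\|_\infty\le s$. There are $O(\log(2+d\Delta/\delta))$ possibilities. Let $J$ be the least integer with $(1+\eta)^{-J}\le\eta/(2d)$. The levels are the $2J$ intervals
$$\pm\big(s(1+\eta)^{-j},\,s(1+\eta)^{1-j}\big],\qquad j=1,\dots,J,$$
with *nominal values* $t_\ell=\pm s(1+\eta)^{-j}$. They are numbered so that $|t_\ell|$ does not increase.

The pair $(k,\ell)$ is an item if $S_k-z_k$ meets interval $\ell$, and we then fix a point of the intersection. A selection $X$ determines a vector $v(X)$, equal to $t_\ell$ at $k$ when $(k,\ell)\in X$ and zero elsewhere. It also determines a feasible point $x(X)$, obtained by adding the fixed points to the corresponding coordinates of $z$. Clearly
$$\|x(X)-z-v(X)\|\le\eta\|v(X)\|.\tag{3.5}$$
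The next lemma is in the spirit of the level rounding of Andoni et al. (2017).

LEMMA 3.3. *One can list at most $d(4K)^{2J}$ shapes, each having at most $4K$ counts in any interval $[t,2t]$ with $t>0$, so that some selection $X$ of a listed shape satisfies*
$$\|v(X)\|\le\|u\|,\qquad\|u-v(X)\|\le3\eta\|u\|.$$

*Proof.* Let $m_\ell$ be the number of entries of $u$ in interval $\ell$, and let $\bar m_\ell=m_1+\dots+m_\ell$. Let $Q_\ell$ be the largest power of two not exceeding $\max\{1,\bar m_\ell/K\}$. Form $X$ by keeping $n_\ell=Q_\ell\lfloor m_\ell/Q_\ell\rfloor$ of the entries of level $\ell$.

The nondecreasing sequence $(Q_\ell)$ has at most $d\,4^J$ possible values, and $n_\ell/Q_\ell$ is a nonnegative integer below $2K$. This bounds the number of shapes. If $i$ counts lie in $[t,2t]$, the last of their levels satisfies $it\le\bar m_\ell<2KQ_\ell\le4Kt$, so $i\le4K$. We list only shapes with this property.

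The entries of $u$ lying in no interval have total norm at most $\eta s/2\le\eta\|u\|$. Passing to nominal values costs at most another $\eta\|u\|$. It remains to bound the vector $w$ of discarded nominal values.

At most $\bar m_\ell/K$ entries of level $\ell$ are discarded. The sum of $K$ disjoint copies of $w$ therefore splits into vectors $W_0,W_1,\dots$, where $W_i$ has at most $m_{\ell-i}$ entries equal to $t_\ell$ for $\ell>i$, and no other nonzero entries. Since $|t_\ell|\le(1+\eta)^{-\lfloor i/2\rfloor}|t_{\ell-i}|$, we have $\|W_i\|\le(1+\eta)^{-\lfloor i/2\rfloor}\|u\|$. These bounds sum to at most $3\|u\|/\eta$. By (3.3), $\|w\|\le3\eta^2\|u\|\le\eta\|u\|$. □

From now on, $X$ is this selection, which is nonempty. Levels with $n_\ell=0$ are removed.

**Step 3.** Choose the masses.

The following is an elementary form of a Maurey-type factorization argument.

LEMMA 3.4. *For each shape one can list at most $2^{6J}$ systems of positive masses with $\sum n_\ell\mu_\ell\le1$, one of which has this property. If a selection $Y$ has at most $n_\ell$ items of each level and $\mu(Y)<1/(8K^2)$, then $\|v(Y)\|\le\eta\|u\|$ in both norms.*

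*Proof.* Fix one norm and put $\rho=\|v(X)\|$. Call $Y\subset X$ *large* if $\|v(Y)\|>\eta\rho$. We claim that some probability measure on $X$ gives every large set measure at least $1/(2K^2)$.

If not, the minimax theorem gives a random large set that contains each item with probability below $1/(2K^2)$. Take $K^2$ independent copies $Y_j$, and let $Y_j'$ be the part of $Y_j$ lying in no other copy. Given $Y_j$, each of its items lies in $Y_j'$ with probability at least $1/2$. Jensen's inequality and monotonicity yield
$$\mathbb E\sum_j\|v(Y_j')\|\ge K^2\eta\rho/2.$$
The sets $Y'_j$ are disjoint, so by (3.3) fewer than $K$ of these norms exceed $\eta^3\rho$. Their sum is thus always at most $(K+K^2\eta^3)\rho\le2K^2\eta^3\rho$, a contradiction.

Permutations of $X$ within levels preserve the large sets. Averaging over them, we may take the measure constant on each level. Now average the measures obtained for the two norms, and let $w_\ell$ be the resulting measure of level $\ell$. Define
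$$n_\ell\mu_\ell=\frac{\lfloor2Jw_\ell\rfloor+1}{4J}\ge\frac{w_\ell}2.$$
There are at most $2J$ numerators, and they are positive integers with sum at most $4J$. This leaves at most $2^{6J}$ possibilities. A set that is large for either norm has mass at least $1/(8K^2)$. Finally, for $Y$ as in the statement, $v(Y)$ is a permutation of the vector of a subset of $X$ with the same mass. □

**Step 4.** Build the tests and compute the candidates.

For each site, round the entries of $b=a-z$ towards zero to the grid $\{0\}\cup\{\pm s(1+\eta)^j:j\in\mathbb Z\}$. The result $\bar b$ satisfies $\|\bar b\|\le\|b\|$ and $\|b-\bar b\|\le\eta\|b\|$. The following notions refer to one site at a time.

- A coordinate $k$ and a level $\ell$ are *comparable* if $\eta|t_\ell|\le|\bar b_k|\le|t_\ell|/\eta$.
- A level is *crowded* if more than $K\eta^{-2}n_\ell$ coordinates are comparable with it.
- An item $(k,\ell)$ is *relevant* if $k$ is comparable with $\ell$ and $\ell$ is not crowded.
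- The *type* of $(k,\ell)$ is $(\ell,\bar b_k)$ if the item is relevant, and $(\ell,*)$ otherwise.

At most $2+4\ln(1/\eta)/\ln(1+\eta)\le\eta^{-2}$ grid values have modulus within a factor $1/\eta$ of a given one. So each coordinate is comparable with at most $\eta^{-2}$ levels, and there are at most $2J\eta^{-2}$ relevant types.

Put $B=K\eta^{-2}$ and $\theta=B^{-5}$. For every site and every assignment of signs to its relevant types, define a test. It equals $\pm\mu_\ell/B$ on a relevant item of level $\ell$, according to the sign of its type, and it is zero elsewhere. The relevant items have total mass at most $B$, so (A2) holds. Lemma 3.3 gives (A1). Condition (A3) holds for $g_\ell=\sqrt{\mu_\ell/n_\ell}\,e_\ell$, with orthonormal vectors $e_\ell$.

Apply Proposition 3.1. From each listed $X'$, delete just enough items to leave at most $n_\ell$ of each level. Call the result $X^*$, and add $x(X^*)$ to $S^*$.

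PROPOSITION 3.5. *One of these points $x^*$ satisfies $\varrho(x^*-a,x-a)\le404\,\eta\|x-a\|$ for every site and in both norms.*

*Proof.* Take the $X'$ that Proposition 3.1 associates with $X$. Since $\mu_\ell\le1/n_\ell$, condition (A1) gives
$$V=\sum_{\mu_\ell\le\theta^2}\mu_\ell\le\theta\sum_\ell n_\ell^{-1/2}\le4B\theta.$$
If $n'_\ell$ are the level counts of $X'$, the Cauchy–Schwarz inequality yields
$$\sum_\ell\mu_\ell|n'_\ell-n_\ell|\le\|g(X')-g(X)\|_2\le\omega:=\theta+\sqrt{8B\theta}.$$

Fix a site. Let $n_\tau(Y)$ be the number of items of type $\tau$ in $Y$, and let $\mu_\tau$ be the mass of one such item. The test whose signs match those of the differences gives
$$\sum_{\tau\text{ relevant}}\mu_\tau|n_\tau(X')-n_\tau(X)|\le8B\theta.$$
The types $(\ell,*)$ then contribute at most $8B\theta+\omega$, and the deleted items have mass at most $\omega$. Hence
$$\sum_\tau\mu_\tau|n_\tau(X^*)-n_\tau(X)|\le16B\theta+2\omega\le6B^{-2}<\frac1{8K^2}.$$
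We can therefore remove mass below $1/(8K^2)$ from each of $X$ and $X^*$ so that all type counts agree. By Lemma 3.4, this changes each nominal vector by at most $\eta\|u\|$.

Next remove all items of crowded levels. A crowded level has more than $K\eta^{-2}n_\ell$ comparable coordinates, and each coordinate is comparable with at most $\eta^{-2}$ levels. By Hall's theorem, the crowded levels can be given disjoint sets of $Kn_\ell$ comparable coordinates each. So the sum of $K$ disjoint copies of either removed vector has norm at most $\|\bar b\|/\eta$. By (3.3), each removed vector has norm at most $\eta^2\|b\|$.

Call the remaining selections $X_0$ and $X_0^*$, and let $Y$ be either one. Form a vector $w(Y)$ from $v(Y)-\bar b$ by moving the contribution $t_\ell$ of each nonrelevant item to a fresh coordinate beyond $d$. The entries of $w(Y)$ are:

- $t_\ell-\beta$ for each item of type $(\ell,\beta)$;
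- $t_\ell$ for each item of type $(\ell,*)$;
- $-\bar b_k$ for each coordinate carrying no relevant item.

Their multiplicities depend only on $\bar b$ and the type counts. Thus $\varrho(w(X_0),w(X_0^*))=0$.

Moving an item replaces the pair of entries $(t_\ell-\bar b_k,0)$ by $(-\bar b_k,t_\ell)$. Swap the entries of the second pair if necessary, so that the one of larger modulus comes first. The two pairs then differ in each entry by $\min\{|t_\ell|,|\bar b_k|\}$. This is at most $\eta(|t_\ell|+|\bar b_k|)$, because $k$ and $\ell$ are not comparable. Consequently
$$\varrho(v(Y)-\bar b,\,w(Y))\le2\eta(\|u\|+\|b\|).$$

Finally, $x-a$ is within $3\eta\|u\|+\eta\|b\|$ of $v(X)-\bar b$. By (3.5), $x^*-a$ is within $\eta\|u\|+\eta\|b\|$ of $v(X^*)-\bar b$. All the errors add up to at most $10\eta\|u\|+8\eta\|b\|$, and (3.4) completes the proof. □

The whole procedure is summarized below.

**Algorithm 3.6**

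**Step 0.** Set $\eta=\varepsilon/500$ and compute $K$, $J$, $B$ and $\theta$.

**Step 1.** List the origins of Lemma 3.2 and put them in $S^*$.

**Step 2.** For each origin, list the scales and the shapes of Lemma 3.3.

**Step 3.** For each shape, list the masses of Lemma 3.4.

**Step 4.** For each combination, build the tests and run Proposition 3.1. Trim every output $X'$ to $X^*$ and add $x(X^*)$ to $S^*$.

*Proof of Theorem 2.2.* Correctness follows from Proposition 3.5, and no step uses the norms. Since $J=O(\eta^{-1}\log(2d/\eta))$, Steps 1–3 produce at most $(2Nd)^{O(\eta^{-2}\log L)}\log(2+\Delta/\delta)$ combinations. Each has at most $N2^{2J/\eta^2}\le(2Nd)^{O(\eta^{-4})}$ tests. Both $B$ and $1/\theta$ are $\eta^{-O(\log L)}$, so Proposition 3.1 gives the stated time. □

### 3.1. THE CASE OF $\ell_p$ DISTANCES

For $\ell_p$ norms the masses are explicit, and one test per site and norm is enough.

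*Proof of Theorem 2.4(a).* Implied constants depend only on $q$. Carry out Steps 0–2 with $L=\lceil2^q\rceil$ and with $\eta$ a sufficiently small constant multiple of $\varepsilon$. Put $\theta=\eta^{q/2}$.

For $p\in\{p',p''\}$, the number $\rho_p=\|v(X)\|_p$ is determined by the scale and the shape. Let $g_\ell$ have the two coordinates $|t_\ell|^p/(2\rho_p^p)$, and let $\mu_\ell$ be their sum. Then $\sum n_\ell\mu_\ell=1$, (A3) holds, and $V\le\theta^2$.

For a site and one of the two exponents, put $W=\rho_p^p+\|b\|_p^p$, $\alpha_k=|b_k|^p/W$ and
$$f(k,\ell)=\big(|t_\ell-b_k|^p-|t_\ell|^p-|b_k|^p\big)/W.$$
Every selection $Y$ satisfies
$$\|v(Y)-b\|_p^p=\|v(Y)\|_p^p+\|b\|_p^p+Wf(Y).\tag{3.6}$$
By the mean value theorem, the numerator of $f$ is $O(\min\{|t_\ell|,|b_k|\}\max\{|t_\ell|,|b_k|\}^{p-1})$. Since $q\ge p$ and $|t_\ell|^p/W\le2\mu_\ell$, there is a constant $A$ such that
$$|f(k,\ell)|\le A\min\{\mu_\ell,\alpha_k\}^{1/q}\max\{\mu_\ell,\alpha_k\}^{1-1/q}.$$
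If $\alpha_k/\mu_\ell\in[\theta^2,\theta^{-2}]$, this is at most $(A\eta/\theta)\sqrt{\mu_\ell\alpha_k}$, and we set $h(k,\ell)=\theta f(k,\ell)/(A\eta)$. Otherwise it is at most $A\eta(\mu_\ell+\alpha_k)$, and we set $h(k,\ell)=0$.

On its support, $|h|\le\sqrt{\mu_\ell\alpha_k}\le\mu_\ell/\theta$, and $\sum_k\alpha_k\le1$. The masses fall by a factor of at least $1+\eta$ every two levels. So the support has $O(\eta^{-2})$ items per coordinate and mass $O(\eta^{-2}\theta^{-2})$. Thus (A1) and (A2) hold with $B=\eta^{-O(1)}$.

Proposition 3.1, applied with at most $2N$ tests, runs within the stated time. The selection $X'$ associated with $X$ satisfies
$$\|v(X')\|_p^p=(1+O(\theta))\rho_p^p,\qquad\mu(X')=1+O(\theta),$$
and
$$|f(X')-f(X)|\le8A\eta+A\eta\,(\mu(X)+\mu(X')+2)=O(\eta).$$
By (3.4), $W=O(\|x-a\|_p^p)$ and $\|v(X)-b\|_p=(1+O(\eta))\|x-a\|_p$. Now (3.6) and (3.5) give $\|x(X')-a\|_p=(1+O(\eta))\|x-a\|_p$. We output the origins and the points $x(X')$, without trimming. □

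## 4. Lower bounds

The bounds in Theorems 2.3 and 2.4(b) need no complexity assumption. They concern the size of faithful sets, and not the time needed for one given pair of objectives.

*Proof of Theorem 2.3.* Theorem 2.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Suppose that 1 fails, and fix any $L\ge2$.

The norm is not in $\mathcal N_{L^2}$. By monotonicity, there are $L^2$ disjoint unit vectors whose sum has norm below $2$. Following James's classical blocking argument, divide them into $L$ groups of $L$. Either some group has a sum of norm at most $\sqrt2$, or the normalized group sums add up to a vector of norm at most $\sqrt2$. In both cases we obtain disjoint unit vectors $u_1,\dots,u_L$, in some $\mathbb R^{d_0}$, with $\|\sum_ju_j\|\le\sqrt2$.

For an integer $m$, let $d=md_0$, and let $u_j^i$ be the copy of $u_j$ in the $i$-th block of $d_0$ coordinates. Take the $N=Lm$ sites $2u_j^i$. For $I=(i_1,\dots,i_L)\in\{1,\dots,m\}^L$, the point $x_I=\sum_ju_j^{i_j}$ lies in the cube, and
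$$\|x_I-2u_j^i\|\le\sqrt2\quad\text{if }i=i_j,\qquad\|x_I-2u_j^i\|\ge2\quad\text{otherwise}.$$
For a substitute of $x_I$ in a $(\frac1{10},\frac1{10})$-faithful set, these distances are below $1.66$ and at least $1.7$, respectively. The substitute therefore determines $I$, and the set has at least $m^L$ points. Meanwhile $Nd=Ld_0m^2$. Since $L$ is arbitrary and $m$ can tend to infinity, 3 fails. □

*Proof of Theorem 2.4(b).* Put $w=\lfloor(5p2^{p+1}\varepsilon)^{-q}\rfloor$ and $d=wk$, with $k$ large. By the Gilbert–Varshamov bound, there are at least $2^{d/10}$ vectors in $\{\pm1\}^d$, any two differing in at least $d/4$ coordinates. We construct at most $2^{w+k}$ sites of norm $d^{1/p}$ such that any two of these vectors $x,x'$ have a site with
$$\|x'-a\|_p^p-\|x-a\|_p^p\ge\frac d{4w^{1/q}}.\tag{4.1}$$

If $p\ge2$, divide the coordinates into $w$ blocks of size $k$, and put $A=w^{1/p}$. The sites are the vectors with entries $\pm A$ on one block and zero elsewhere. On some block, $x$ and $x'$ differ at least $k/4$ times. Take $a=Ax$ on that block. The difference in (4.1) is at least
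$$\tfrac k4\big((A+1)^p-(A-1)^p\big)\ge\tfrac k4A^{p-1}=\frac d{4A}.$$

If $p<2$, use $k$ blocks of size $w$ and the sites $(\tau_1\sigma,\dots,\tau_k\sigma)$, with $\sigma\in\{\pm1\}^w$ and $\tau\in\{\pm1\}^k$. For $y\in\mathbb R^w$, Khintchine's inequality gives
$$\mathbb E_\sigma|\langle\sigma,y\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3w}.$$
Sum this over the blocks of $x-x'$, and choose first $\sigma$ and then $\tau$. We obtain a site with $\langle x-x',a\rangle\ge d/(4\sqrt w)$. Since $\|x-a\|_p^p=2^{p-1}(d-\langle x,a\rangle)$, (4.1) follows.

All the distances involved are at most $2d^{1/p}$. By (4.1) and the mean value theorem,
$$\|x'-a\|_p-\|x-a\|_p\ge\frac{d^{1/p}}{p2^{p+1}w^{1/q}}\ge5\varepsilon d^{1/p}.$$
A common substitute would make this difference at most $4\varepsilon d^{1/p}+2\delta$, which is impossible for large $k$. So, for large $k$, every faithful set has at least $2^{wk/10}\ge(2Nd)^{w/20}$ points. □

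REMARK 4.1. Symmetry cannot be dropped from Theorem 2.2, even for norms close to the Euclidean one. In dimension $d=O(N)$, choose unit vectors $a_1,\dots,a_N$ and $x_I$, for $I\subset\{1,\dots,N\}$, with pairwise inner products at most $1/20$ in absolute value. Random vectors have this property. Define
$$\|y\|=\max\Big\{\|y\|_2,\ \max_{(I,i):\,i\in I}|\langle y,x_I-a_i\rangle|\Big\}.$$
This norm is within a factor $1.45$ of $\ell_2$. Yet $\|x_I-a_i\|$ is at least $1.9$ when $i\in I$, and at most $1.45$ otherwise. A $(\frac1{20},\frac1{20})$-faithful set for the cube therefore needs $2^N$ points.
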